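# Dynamic Helper Association Achieves the Capacity Region of Fast-Fading Helper Networks Within a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless network in which $M$ helpers, each storing the whole video library, serve $K$ single-antenna users. Path losses change arbitrarily from slot to slot. The small-scale fading is Rayleigh, independent across symbols and known only to the receivers, and there is no feedback. We compare arbitrary cooperative codes with a scheduler that matches users to helpers, uses power control and time sharing, and treats interference as noise. i) We prove that scheduling achieves the entire capacity region within a factor polylogarithmic in $K$, $M$ and the range of the signal-to-noise ratios (SNRs). There is no additive gap and no restriction on the topology or on the interference regime. ii) We exhibit mobile networks in which a logarithmic factor is necessary. iii) We deduce that the lookahead benchmark used in adaptive streaming approximates, with polylogarithmic bandwidth expansion, what any cooperative code can deliver. The exponent in the upper bound is large, so the result is a scaling law and not a numerical design rule.

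## I. Introduction

In a dense video-on-demand network, a user hears several helpers that all hold its file. Bethanabhotla, Caire and Neely [1] designed a streaming policy for such networks and compared it with an oracle that knows the next $T$ slots. Both the policy and the oracle send independent streams and treat interference as noise. The experiments in [1] suggest that the main gain comes from associating users with helpers dynamically, and that receiving from several helpers at once adds little.

This leaves open how much is lost by the architecture itself. Since the helpers share the files, they could encode jointly across antennas and slots, and the users could decode interference. The true benchmark is therefore the capacity region of a fading multi-antenna broadcast channel whose transmitter knows only the path losses.

This region is unknown in general. Isotropic fading is treated in [2], and the two-user single-antenna channel is approximated within an additive gap in [3]. For larger networks, the main converse technique is that of aligned images [4]. The closest work is by Chan, Wang and Jafar [5]. They show that cooperation can increase the sum generalized degrees of freedom over treating interference as noise by a factor $\Theta(\log K)$, and no more, in a weak-interference regime with fixed association. Joudeh and Caire [6] extend this to several users per cell. Particular topologies with flexible association are studied in [7], and time-varying topologies in [8].

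The bounds in [5], [6] let the SNR tend to infinity for a fixed network, and discard terms of at least a constant per user. Streaming operates in the opposite regime. Many users share each helper and each needs a small spectral efficiency, so a constant per user can exceed the whole throughput.

**Contributions:**

i) We prove a purely multiplicative approximation of the whole capacity region, for every sequence of path-loss matrices (Theorem 1). When the SNR range and the number of helpers are polynomial in $K$, the factor is polylogarithmic in $K$. To our knowledge, no such approximation was known for general path losses. The factor depends on the SNR and the fading is Rayleigh, so the theorem does not subsume the limits in [5], [6].

ii) We show that a logarithmic factor is unavoidable (Theorem 2). The construction extends a two-user example of [8].

iii) We transfer the approximation to the streaming benchmark of [1] (Corollary 1).

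Section II gives the model and Section III states the results. Section IV derives the converse from four lemmas, and Section V discusses its limits. The remaining proofs are in the Appendices.

## II. System Model

### A. Wireless transmission channel

Logarithms are natural. A frame has $T$ slots of $n$ symbols each, and $N=nT$. The mean SNR from helper $h$ to user $u$ in slot $t$ is an arbitrary number $a_{hu}(t)\ge0$. We write $a_{hu}(i)$ for its value at symbol $i$, and $\mathbf a_u(i)=(a_{hu}(i))_h$. User $u$ receives
$$Y_u(i)=\sum_h\sqrt{a_{hu}(i)}\,s_{hu}(i)X_h(i)+z_u(i),\tag{1}$$
where all $s_{hu}(i)$ and $z_u(i)$ are i.i.d. $\mathcal{CN}(0,1)$. Each user knows its own fading coefficients. The helpers know all the $a_{hu}(t)$ in advance, but they do not know the fading and receive no feedback. For each helper, $\mathbb E|X_h(i)|^2$ averages to at most 1 over each slot.

**Definition 1.** A cooperative code maps independent uniform messages $W=(W_u)_u$ to all the symbols $X_h(i)$ in an arbitrary way. The capacity region $\mathcal C$ is the closure of the set of rate vectors, per symbol of the frame, achievable with vanishing error probability as $n\to\infty$. ◊

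### B. Scheduling with dynamic association

A *configuration* is a matching between helpers and users, with a power $p_h\ge0$ for each matched helper and $p_h=0$ for the others. A user $u$ matched to $h$ obtains the rate
$$\mathbb E\log\Big(1+\frac{a_{hu}p_h|s_{hu}|^2}{1+\sum_{h'\ne h}a_{h'u}p_{h'}|s_{h'u}|^2}\Big).\tag{2}$$

**Definition 2.** $\mathcal R(t)$ is the closure of the set of nonnegative vectors dominated by the mean rate vector, in slot $t$, of a random configuration with $\mathbb Ep_h\le1$ for all $h$. The scheduling region is $\bar{\mathcal R}=\frac1T\sum_t\mathcal R(t)$. ◊

This is the unique association physical layer of [1], with power control and time sharing added.

## III. Main Results

Let $\bar a_u=\frac1T\sum_t\min\{1,\max_ha_{hu}(t)\}$. We assume $\bar a_u>0$, since otherwise user $u$ can receive nothing. Define
$$\Gamma=\max\Big\{3,\;K,\;M,\;\max_{h,u,t}a_{hu}(t),\;\max_u1/\bar a_u\Big\}.$$

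**Theorem 1.** There is an absolute constant $c$ such that every network of Section II satisfies
$$\bar{\mathcal R}\subseteq\mathcal C\subseteq\gamma\,\bar{\mathcal R},\qquad\gamma=c(\log\Gamma)^c.$$

*Proof:* The first inclusion follows from Gaussian codebooks and time sharing. The second is proved in Section IV. ∎

**Theorem 2.** For every $K\ge3$ there is a network with $M=\Gamma=K$ whose sum capacity is at least $(\frac12-o(1))\log K$ times the largest sum rate in $\bar{\mathcal R}$.

*Proof:* See Appendix E. ∎

The $T$-slot lookahead benchmark of [1] maximizes the utility of a frame's chunks, subject to each helper-to-user queue being offered at least as much service in the frame as it receives requests.

**Corollary 1.** Give this benchmark the regions $\mathcal R(t)$ and $\gamma$ times as many symbols per slot, at the same power per symbol. Then its utility is at least that of any choice of chunk qualities whose rates over the original frame lie in $\mathcal C$.

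*Proof:* By Theorem 1, some rates in the regions $\mathcal R(t)$ offer each user enough total service. Split the user's chunks among the helpers in proportion to the service that each offers it. ∎

**Remark 1.** The factor $\gamma$ does not depend on $T$ or on how the users move. It bounds the combined gain of macro-diversity, interference cancellation, joint transmission and coding across slots, for every user simultaneously. ◊

## IV. Derivation of the Converse

We construct a single side information $V$ that carries little information about $W$, yet almost suffices to decode every message. First, each received symbol is replaced by one-bit measurements at several resolutions. Second, we show that all users' coarse measurements can be supplied together at about the cost of one schedule. Third, the fine measurements are almost pure noise except on a sparse set, and a small sample of users reveals most of that set.

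### A. Conventions

Put $\ell=\log\Gamma$ and $\delta=\Gamma^{-2}$. The symbol $\mathrm{poly}$ denotes a quantity at most $c'\ell^{c'}$ for an absolute constant $c'$. Fix a nonempty set $\mathcal S$ of users, and let $C(\mathcal S)$ be their largest sum rate in $\bar{\mathcal R}$. Since $\mathbb E\log(1+a|s|^2)\ge\frac12\min\{1,a\}$, we have $C(\mathcal S)\ge1/(2\Gamma)$. Hence $\mathcal N:=8NC(\mathcal S)\ge K\delta N$. Our main task is to prove
$$\sum_{u\in\mathcal S}R_u\le\mathrm{poly}\cdot C(\mathcal S)\quad\text{for all }R\in\mathcal C.\tag{3}$$

A random subset $B$ of an $n_0$-element set satisfies
$$H(B)\le\mathbb E|B|\log(1/\delta)+\delta n_0,\tag{4}$$
by comparison with independent inclusions at odds $\delta$.

Fix a code with error probability at most $\varepsilon$. Replace $X(i)$ by zero whenever $\|X(i)\|^2>M/\delta$. This alters at most $\delta N$ symbols on average. Revealing their positions, together with fresh channel outputs for the original symbols, lets a user run its original decoder. By (4) and concavity of the logarithm, this reveals at most $\mathrm{poly}\cdot\delta N$ nats.

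From now on $X$ is the altered codeword, and $x_u(i)=(\sqrt{a_{hu}(i)}X_h(i))_h$. Thus $\|x_u(i)\|^2\le P:=\Gamma^4$. A *look* at $x\in\mathbb C^M$ is a pair $(s,s^{\mathsf T}x+z)$ with standard complex Gaussian $s$ and $z$. Fano's inequality gives
$$H(W_u\mid\text{one look at each }x_u(i))\le\log2+\varepsilon NR_u+\mathrm{poly}\cdot\delta N.\tag{5}$$

For a nonnegative vector $\mathbf p$, define
$$\nu_i(\mathbf p)=\sum_h\max_{u\in\mathcal S}\frac{a_{hu}(i)p_h}{1+\langle\mathbf a_u(i),\mathbf p\rangle}.$$

**Lemma 1.** For any side information $V$, the conditional variances $\mathbf p(i)=(\operatorname{Var}(X_h(i)\mid V))_h$ satisfy $\sum_i\mathbb E\,\nu_i(\mathbf p(i))\le\mathcal N$.

*Proof:* See Appendix A. ∎

### B. Probes, layers and sketches

Let $q$ be a sufficiently large even integer of order $\ell$, fixed in Appendix B. Let $\Lambda=O(\ell)$ be the least integer with $q2^{-\Lambda}\le e^{-q}$. Put $\lambda_k=q2^{-k}$ for $0\le k<\Lambda$.

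A *probe* of $x$ at level $k$, with amplitude $\alpha\le1/5$, is a tuple $(\lambda,s,\vartheta,\chi)$. Here $\lambda$ is log-uniform on $[\lambda_k/2,\lambda_k]$, $s$ is standard complex Gaussian, and $\vartheta$ is a uniform phase, all independent. The bit $\chi\in\{\pm1\}$ has conditional mean
$$\alpha\cos\big(2\sqrt\lambda\,\mathrm{Re}(s^{\mathsf T}x)+\vartheta\big).$$
This is a noisy random Fourier feature [9]. A *blank* is a probe of amplitude zero, and $P_\circ$ denotes its law. A probe has density $1+\epsilon_x$ with respect to $P_\circ$, where $|\epsilon_x|\le\alpha$ and
$$\mathbb E_{P_\circ}[\epsilon_x\epsilon_{x'}\mid\lambda]=\tfrac12\alpha^2e^{-\lambda\|x-x'\|^2}.\tag{6}$$

**Lemma 2.** If $1/\alpha=O(\ell)$, there is $m=\mathrm{poly}$ such that, for every finitely supported law of $(U,x)$ with $\|x\|^2\le P$,
$$I(U;\text{a look at }x)\le I(U;m\text{ probes of }x\text{ at each level})+\delta.$$

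*Proof:* See Appendix B. ∎

A *cell* is a pair $(i,k)$ of a symbol and a level. For user $u$, a *layer* on a random set $D$ of cells contains $m$ probes of $x_u(i)$ at level $k$ for each $(i,k)\in D$, and $m$ blanks for every other cell. The set $D$ is not disclosed. Layers are always drawn with fresh randomness.

**Lemma 3.** Let $V$ and $\mathbf p(i)$ be as in Lemma 1. For each $u\in\mathcal S$, let $A_u$ consist of layers on disjoint $V$-measurable sets. Let $g_h(i)$ be the maximum of $\lambda_ka_{hu}(i)$ over all $u$ and $k$ for which $(i,k)$ lies in one of the sets of $u$, or zero if there is none. If $T_1,\dots,T_b$ are conditionally independent given $(W,V)$, then for any $u_1,\dots,u_b\in\mathcal S$,
$$I(W;T_1,\dots,T_b\mid V)\le\mathrm{poly}\cdot\Big(\delta N+\sum_i\mathbb E\langle\mathbf g(i),\mathbf p(i)\rangle\Big)+\sum_{l=1}^bI(W;T_l\mid V,A_{u_l}).$$

*Proof:* See Appendix C. ∎

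Call a random variable $\Xi$ that determines $W$ a *state*. A *sketch* for user $u$ is a sequence $U=(B_1,Z_1,\dots,B_r,Z_r)$ of fixed finite length, generated as follows. The set of cells $B_l$ may depend arbitrarily on the state, on the earlier entries and on private randomness. Then $Z_l$ lists, for each $(i,k)\in B_l$, the vector $\sqrt{\lambda_k}\,x_u(i)$ plus fresh standard complex Gaussian noise. The *support* of the sketch is $B(U)=\bigcup_lB_l$. Sketches are conditionally independent of layers given the state.

Put $J=5+\lceil\log_2(1/\delta)\rceil$. For a collection $A$ of layers, obtain $A^-$ by replacing each entry independently by a fresh blank with probability $1/J$. This multiplies the amplitude by $1-1/J$. The *deficiency* $\operatorname{def}(A^+\mid G)$ of a layer $A^+$ is the expected Kullback–Leibler divergence of its conditional law given $G$ from the all-blank law.

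**Lemma 4.** Let $\Xi$ be a state and $G$ a function of $\Xi$. Let $A$ be a collection of layers on $\Xi$-measurable sets, and $A^+$ a further layer on a $\Xi$-measurable set $D$. There is a sketch $U'$ with support $B'\subseteq D$ such that
$$\operatorname{def}(A^+\mid A^-,G)\le\sigma\,\mathbb E|B'|-I(\Xi;U'\mid A,G)+\mathrm{poly}\cdot\delta N,$$
where $\sigma=m+(4+2J)\log(1/\delta)$.

*Proof:* See Appendix D. ∎

### C. Construction of the side information

Let $\alpha_j=\frac15(1-1/J)^j$, which is at least $1/20$ for $j\le J+1$. Take $m$ from Lemma 2 for the amplitude $\alpha_{J+1}/(J+2)$. Set
$$L_j=(5(J-j)+2)\sigma,\qquad\Theta=8\Lambda L_0^2/\sigma.$$
These quantities are $\mathrm{poly}$, and $\Theta\ge\lambda_0$.

We construct $V_0,\dots,V_J$, where $V_0$ is constant and each $V_j$ contains its predecessor. Let $\Xi_j=(W,V_j)$, and let $\mathbf p_j(i)$ be the variances given $V_j$. For a user $u\in\mathcal S$, which we omit from the notation, a cell $(i,k)$ is *covered* by round $j$ if
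$$\lambda_k\langle\mathbf a_u(i),\mathbf p_l(i)\rangle\le\Theta\quad\text{for some }l\le j.\tag{7}$$
Let $D_j$ be the set of uncovered cells. Let $A_j$ consist of $j+1$ layers of amplitude $\alpha_j$, layer $l$ being on the cells first covered in round $l$. Thus $A_{j+1}$ has the law of $(A_j^-,A^+)$, where $A^+$ is a layer on $D_j\setminus D_{j+1}$.

We first record two consequences of (7). The cells passing the test in round $l$ define a $V_l$-measurable vector $\mathbf g_l(i)$, as in Lemma 3, with $\langle\mathbf g_l,\mathbf p_l\rangle\le2\Theta\nu_i(\mathbf p_l)$. Further conditioning reduces variances on average. Summing over $l\le j$ and using Lemma 1, the first term in Lemma 3, applied to $V_j$ and $A_j$, is at most $\Pi\mathcal N$ for some $\Pi=\mathrm{poly}$.

Next, a cell $(i,k)\in D_0$ forces $\langle\mathbf a_u(i),\mathbf p_0(i)\rangle\ge1$, and so $\nu_i(\mathbf p_0(i))\ge\frac12$. Therefore $|D_0|\le2\Lambda\mathcal N$.

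Our potential measures how many uncovered cells can be sketched cheaply:
$$\Psi_j(L)=\sup_U\big\{L\,\mathbb E|B(U)|-I(\Xi_j;U\mid A_j)\big\}\ge0,$$
where $U$ ranges over sketches with state $\Xi_j$ and support in $D_j$. A bar will denote the average over $u\in\mathcal S$.

Fix $j<J$ and put $L=L_j-4\sigma=L_{j+1}+\sigma$. For each user, choose a sketch $U^*$ within $\delta N$ of the supremum $\Psi_j(L)$, and call its support $B^*$. Then
$$I(\Xi_j;U^*\mid A_j)\le L_0\mathbb E|B^*|+\delta N,\qquad4\sigma\,\mathbb E|B^*|\le\Psi_j(L_j)+\delta N.\tag{8}$$
Let $\bar B$ be the average of $\mathbb E|B^*|$ over users, and put
$$b=\lceil\Pi'\mathcal N/(\bar B+\delta N)\rceil$$
for a sufficiently large $\Pi'=\mathrm{poly}$. Since $\bar B+\delta N\le3\Lambda\mathcal N$, we can ensure that $\beta:=8\log(M/\delta)/b\le1$.

Draw $b$ independent uniform users from $\mathcal S$. For each, draw a copy of its sketch $U^*$, independently given $\Xi_j$. Append these users and sketches to $V_j$ to form $V_{j+1}$.

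*1) The sample is cheap.* Let $I_j=I(W;V_{j+1}\mid V_j)$. Lemma 3 and (8) give
$$I_j\le\Pi\mathcal N+b(L_0\bar B+\delta N)\le\mathrm{poly}\cdot\mathcal N.\tag{9}$$

*2) The sample covers most of a fresh sketch.* This step is in the spirit of Clarkson's sampling method [10]. Fix a symbol $i$ and write $\mathbf p=\mathbf p_{j+1}(i)$. To a user and its sketch, associate the vector $\mathbf w=\lambda\mathbf a_u(i)$. Here $\lambda$ is the largest $\lambda_k$ with $(i,k)\in B^*$, or zero if there is none. Let $\bar{\mathbf w}(i)$ be the average of these vectors over the sample.

The mutual information of a unit-noise complex Gaussian channel is at least the minimum mean-square error of its input [11]. Apply this to each entry $Z_l$ of each sampled sketch, conditionally on everything preceding it. Since further conditioning reduces the error,
$$b\sum_i\mathbb E\langle\bar{\mathbf w}(i),\mathbf p_{j+1}(i)\rangle\le I_j.\tag{10}$$

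Now let $\mathbf w$ come from a fresh uniform user and a fresh sketch. Given $\Xi_j$, let $\hat w_h$ be the largest number with $\Pr(w_h\ge\hat w_h\mid\Xi_j)\ge\beta$. By the Chernoff bound, except with probability $Me^{-b\beta/8}=\delta$,
$$\mathbb E[\min(w_h,\hat w_h)\mid\Xi_j]\le2\bar w_h\quad\text{for all }h.\tag{11}$$

Suppose that the fresh support contains a cell of $D_{j+1}$ at symbol $i$. Then $\langle\mathbf w,\mathbf p\rangle>\Theta$, and hence $\langle\mathbf a_u,\mathbf p\rangle\ge1$. Consequently, either
$$\sum_h\min(w_h,\hat w_h)p_h>\frac\Theta2\qquad\text{or}\qquad\sum_h\mathbf 1\{w_h>\hat w_h\}\frac{a_{hu}p_h}{1+\langle\mathbf a_u,\mathbf p\rangle}\ge\frac14.$$
Condition on $\Xi_{j+1}$ and apply Markov's inequality. When (11) holds, the first event has probability at most $4\langle\bar{\mathbf w},\mathbf p\rangle/\Theta$. The second has probability at most $4\beta\nu_i(\mathbf p)$. By (10) and Lemma 1,
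$$\overline{\mathbb E|B^*\cap D_{j+1}|}\le\Lambda\Big(\frac{4I_j}{\Theta b}+4\beta\mathcal N+\delta N\Big).$$
Substitute the first bound in (9) and the value of $\Theta$. Multiplied by $L_0$, the right side is at most $\frac12\sigma\bar B+\mathrm{poly}\cdot(\mathcal N/b+\delta N)$, where this $\mathrm{poly}$ does not involve $\Pi'$. For large enough $\Pi'$, therefore,
$$L_0\,\overline{\mathbb E|B^*\cap D_{j+1}|}\le\sigma\bar B+\mathrm{poly}\cdot\delta N.\tag{12}$$

*3) The potential halves.* Fix a user, and write $\Xi=\Xi_{j+1}$ and $A=A_j$. Let $U$ be any sketch admissible in round $j+1$, with support $B$. Draw a fresh $U^*$ from $\Xi_j$.

Extra observations that are conditionally independent of $U$ given $\Xi$ can only decrease $I(\Xi;U\mid\cdot)$. Also, $A^-$ is degraded from $A$. Hence
$$\begin{aligned}I(\Xi;U\mid A_{j+1})&\ge I(\Xi;U\mid A^-,U^*)-I(U;A^+\mid A^-,U^*)\\&\ge I(\Xi;U\mid A,U^*)-\operatorname{def}(A^+\mid A^-,U^*,U).\end{aligned}$$
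Apply Lemma 4 with state $(\Xi,U^*,U)$ and $G=(U^*,U)$. We obtain a sketch $U'$ with support $B'\subseteq D_j$ such that
$$I(\Xi;U\mid A_{j+1})\ge I(\Xi;U,U'\mid A,U^*)-\sigma\mathbb E|B'|-\mathrm{poly}\cdot\delta N.$$

The concatenation $(U^*,U,U')$ is admissible in round $j$, and $U^*$ is nearly optimal there. Put $F=(B\cup B')\setminus B^*$. Comparing the two sketches gives
$$I(\Xi;U,U'\mid A,U^*)\ge L\,\mathbb E|F|-\delta N.$$
Moreover, $|B'|\le|F|+|B^*|$ and $|F|\ge|B|-|B^*\cap D_{j+1}|$. Since $L-\sigma=L_{j+1}$ and $U$ was arbitrary,
$$\Psi_{j+1}(L_{j+1})\le L_0\mathbb E|B^*\cap D_{j+1}|+\sigma\mathbb E|B^*|+\mathrm{poly}\cdot\delta N.$$
Averaging over users, (12) and (8) yield
$$\bar\Psi_{j+1}(L_{j+1})\le\tfrac12\bar\Psi_j(L_j)+\mathrm{poly}\cdot\delta N.$$
Initially $\Psi_0(L_0)\le L_0\Lambda N$. Since $2^{-J}\le\delta$, we conclude that
$$\bar\Psi_J(2\sigma)\le\mathrm{poly}\cdot\delta N.\tag{13}$$

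*4) The covered cells suffice for decoding.* Put $A=A_J$ and $\Xi=\Xi_J$. Let $A^+$ be a layer on $D_J$ of amplitude $\alpha_{J+1}$. Each cell is probed in exactly one of the $J+2$ layers of $(A^-,A^+)$. Choosing a uniformly random layer for each entry therefore produces $m$ independent probes of every cell, with amplitude $\alpha_{J+1}/(J+2)$.

Apply Lemma 2 one symbol at a time, conditionally on the observations of the other symbols. With (5), this gives
$$H(W_u\mid A^-,A^+)\le f_u:=\log2+\varepsilon NR_u+\mathrm{poly}\cdot\delta N.$$
It follows that $H(W_u\mid A)\le H(W_u\mid A^-)\le f_u+\operatorname{def}(A^+\mid A^-,W_u)$.

Take $U'$ from Lemma 4 with $G=W_u$. The quantity $I(\Xi;U'\mid A,W_u)$ is nonnegative. It is also at least $2\sigma\mathbb E|B'|-\Psi_J(2\sigma)-H(W_u\mid A)$, and so at least half of that expression. Thus
$$\operatorname{def}(A^+\mid A^-,W_u)\le\tfrac12\Psi_J(2\sigma)+\tfrac12H(W_u\mid A)+\mathrm{poly}\cdot\delta N.$$
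Rearranging,
$$H(W_u\mid A_J)\le2f_u+\Psi_J(2\sigma)+\mathrm{poly}\cdot\delta N.\tag{14}$$

Finally, apply Lemma 3 to $V_J$, with the messages of $\mathcal S$ as the variables $T_l$:
$$N\sum_{u\in\mathcal S}R_u\le\sum_{j<J}I_j+\Pi\mathcal N+\sum_{u\in\mathcal S}H(W_u\mid A_J).$$
By (9), (13), (14) and $K\delta N\le\mathcal N$,
$$(1-2\varepsilon)N\sum_{u\in\mathcal S}R_u\le\mathrm{poly}\cdot\mathcal N+2K\log2.$$
Letting $n\to\infty$ and $\varepsilon\to0$ proves (3).

### D. From sum rates to the region

Let $R\in\mathcal C$. Take weights $w_u\ge0$ with maximum 1, and put $\Phi=\max_{r\in\bar{\mathcal R}}\langle w,r\rangle$. Then $1/(2\Gamma)\le\Phi\le\Gamma^2$. The set $\mathcal S_\theta=\{u:w_u>\theta\}$ satisfies $C(\mathcal S_\theta)\le\min\{\Gamma^2,\Phi/\theta\}$. By (3),
$$\langle w,R\rangle=\int_0^1\sum_{u\in\mathcal S_\theta}R_u\,d\theta\le\mathrm{poly}\cdot\Phi\big(1+\log(2\Gamma^3)\big).$$
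The region $\bar{\mathcal R}$ is closed, convex and closed under decreasing coordinates. Separation by hyperplanes completes the proof of Theorem 1. ∎

## V. Discussion and Conclusions

Under the model of Section II, dynamic unique association with power control captures the capacity region up to polylogarithmic factors, however small the individual rates are. The best universal factor lies between order $\log\Gamma$ and $(\log\Gamma)^c$. We have not optimized $c$, and our proof gives a value of several dozen.

Two restrictions should be kept in mind. First, the fading is independent across the symbols of a codeword, as under ideal interleaving. The physical description in [1] has fading that is constant over small tiles. This gives the same rates (2), but our converse does not cover codes that exploit the coherence. Second, optimizing over $\mathcal R(t)$ is a joint association and power control problem. We do not claim that it can be solved efficiently or in a decentralized way.

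## Appendix A: Proof of Lemma 1

Fix $i$ and $\mathbf p$. Let $u(h)$ attain the maximum in the definition of $\nu_i$, and let $y_h$ be its value. The values $y_h$ of the helpers assigned to any one user sum to at most 1.

Make each helper a candidate independently with probability $y_h/2$. A candidate transmits to $u(h)$ with power $p_h/y_h$ if that user has no other candidate. This happens with probability at least $y_h/4$, and the mean power of $h$ is at most $p_h$.

Given that $h$ transmits to $u$, the received signal power is $1+\langle\mathbf a_u,\mathbf p\rangle$, and the mean interference is at most $\langle\mathbf a_u,\mathbf p\rangle/2$. The rate (2) is convex in the interference, so its mean is at least $\mathbb E\log(1+|s|^2)\ge\frac12$. The mean sum rate is therefore at least $\nu_i(\mathbf p)/8$.

Use this construction with $\mathbf p=\mathbf p(i)$, averaged over $V$ and over the symbols of each slot. It meets the power constraint because $\mathbb Ep_h(i)\le\mathbb E|X_h(i)|^2$. ∎

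## Appendix B: Proof of Lemma 2

We first compare estimation errors, as in the $\chi^2$ approach to less noisy channels [12]. Fix a finitely supported prior on $\{\|x\|^2\le P\}$ and a function $|F(x)|\le1$. For an observation $G$, put $\mathcal E(G)=\mathbb E(\mathbb E[F\mid G])^2$. A *full probe* is one probe at each level. We prove that, for some $m=\mathrm{poly}$,
$$\mathcal E(\text{look})\le\mathcal E(m\text{ full probes})+O(qPe^{-q/2}).\tag{15}$$
We take $q$ large enough that $e^{-q}P$ is small.

Put $c_0=e^{-2}/(4\pi)$. Define $\kappa$ by $71\sqrt{16\kappa q}=c_0/(2e)$, and let $\delta_1=q^{-2}\big(c_0/(2e(1+P))\big)^q$. Given $v\in[1,1+P]$, call a pair $(x,x')$ *regular* if
$$1+\|x\|^2\in[v/2,2v],\qquad1+\|x'\|^2\in[v/2,2v],\qquad|\langle x,x'\rangle|\le4\kappa v.$$
A regular pair has $2+\|x-x'\|^2\ge v/2$. A prior is *good* if two independent samples are irregular with probability at most $\delta_1$. A *censored look* reports the look $(s,y)$ if $|y|^2\le v$, and an erasure otherwise.

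*1) The output density is rarely small.* Assume a good prior. Let $\varphi(z)=e^{-|z|^2}/\pi$ and $f(s,y)=\mathbb E_x\varphi(y-s^{\mathsf T}x)$. Fix $y$ with $|y|^2\le v$. Then $\mathbb E_sf\ge c_0/v$. We claim that
$$\Pr_s\big(f(s,y)<c_0/(2v)\big)\le2e^{-q}.\tag{16}$$

The $q$-th central moment of $f$ is the average, over independent $x_1,\dots,x_q$, of
$$\mathbb E_s\prod_{l=1}^q\big(\varphi(y-s^{\mathsf T}x_l)-\mathbb E_s\varphi(y-s^{\mathsf T}x_l)\big).\tag{17}$$
Let $\Sigma$ be the identity plus the Gram matrix of the $x_l$. Expand (17) over subsets $I\subseteq\{1,\dots,q\}$, using
$$\mathbb E_s\prod_{l\in I}\varphi(y-s^{\mathsf T}x_l)=\frac{\exp(-|y|^2\mathbf 1^{\mathsf T}\Sigma_I^{-1}\mathbf 1)}{\pi^{|I|}\det\Sigma_I}.$$
The expansion is analytic in the off-diagonal entries of $\Sigma$. It vanishes whenever those in some row and its matching column are zero. Every monomial of its Taylor series thus involves every index, and has degree at least $q/2$.

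Suppose that all pairs are regular, and multiply the off-diagonal entries by a complex number of modulus at most $1/(16\kappa q)$. Then $\|\Sigma_I^{-1}\|\le4/v$ and $|\det\Sigma_I|\ge(v/4)^{|I|}$. The expansion is therefore bounded by $((4e^4+2)/(\pi v))^q\le(71/v)^q$. By the Schwarz lemma, (17) has modulus at most
$$(71/v)^q(16\kappa q)^{q/2}=(c_0/(2ev))^q.$$
The remaining tuples contribute at most $q^2\delta_1$, which is no larger. Markov's inequality gives (16).

*2) One censored look against one full probe.* Keep the prior good, and center $F$, so that $|F|\le2$. Let $f_F=\mathbb E_x[F\varphi(y-s^{\mathsf T}x)]$, so $|f_F|\le2f$. An erasure has probability at least $e^{-2}/2$. By (16) and Cauchy–Schwarz,
$$\begin{aligned}\operatorname{Var}\mathbb E[F\mid\text{censored look}]&=\mathbb E_s\!\int_{|y|^2\le v}\frac{f_F^2}f+\frac{\big(\mathbb E_s\int_{|y|^2\le v}f_F\big)^2}{\Pr(\text{erasure})}\\&\le O(v)\,\mathbb E_s\!\int f_F^2+O(e^{-q}).\end{aligned}$$
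Put $\mu(\lambda)=\mathbb E[F(x)F(x')e^{-\lambda\|x-x'\|^2}]\in[0,4]$ for independent $x,x'$. Gaussian integration gives
$$\mathbb E_s\!\int f_F^2=\frac1\pi\mathbb E\frac{F(x)F(x')}{2+\|x-x'\|^2}=\frac1\pi\int_0^\infty e^{-2\lambda}\mu(\lambda)\,d\lambda.$$
After multiplication by $v$, the ranges $\lambda<e^{-q}$ and $\lambda>q/v$ contribute $O(Pe^{-q/2})$; for the second range we use regularity. In between, $v\le q/\lambda$.

By (6), a probe at level $k$ has $\operatorname{Var}\mathbb E[F\mid\text{probe}]\ge\frac13\alpha^2\mathbb E_\lambda\mu(\lambda)$. Summing over levels, for some $C_1=O(q\Lambda/\alpha^2)$,
$$\operatorname{Var}\mathbb E[F\mid\text{censored look}]\le C_1\operatorname{Var}\mathbb E[F\mid\text{full probe}]+O(Pe^{-q/2}).\tag{18}$$

*3) Censored looks simulate a look.* Suppose that $1+\|x\|^2\in[v/2,2v]$. In a look, $|y|^2$ is exponential and the phase of $y$ is uniform. Given $y$, the vector $s$ is circular Gaussian, with mean linear in $y$ and covariance independent of $y$.

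Draw censored looks until the first unerased value $y_0$, after $n_0$ erasures. Give $y$ the phase of $y_0$ and set $|y|^2=n_0v+|y_0|^2$. By memorylessness, $y$ has the correct law.

Draw further unerased looks $(s_l,y_l)$, at least two, until $\sum_l|y_l|^2\ge|y|^2$. Choose a unit vector $\xi$, depending only on these $y$-values, with $\sum_l\xi_ly_l=y$. Then $s=\sum_l\xi_ls_l$ has the correct conditional law.

We have $\Pr(n_0\ge2q)\le e^{-q}$, and each look satisfies $|y_l|^2\in[v/2,v]$ with probability bounded away from zero. So $r_0=O(q)$ censored looks suffice, except with probability $O(e^{-q})$.

*4) Probes make an arbitrary prior good.* We adapt density-restoring partitions [13]; a related geometric decomposition appears in [14]. Let $\delta_2=e^{-\mathrm{poly}}$ be fixed in Step 5. Put $d_0=\log(1+P)$ and $d(c)=\min\{d_0,\log(1+\|x-c\|^2)\}$ for $c\in\mathbb C^M$.

From a full probe, form the sum over levels of $\chi e^{-\lambda}\cos(2\sqrt\lambda\,\mathrm{Re}(s^{\mathsf T}c)+\vartheta)$. It has modulus at most $\Lambda$, and mean
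$$\frac\alpha{2\log2}\int_{q2^{-\Lambda}}^qe^{-\lambda(1+\|x-c\|^2)}\frac{d\lambda}\lambda.$$
This mean decreases in $\log(1+\|x-c\|^2)$, with slope at least $\alpha/2$ in magnitude on $[0,d_0]$. By Hoeffding's inequality, $m_0=\mathrm{poly}$ full probes give estimates $\hat d(c)\in[0,d_0]$ such that, for each fixed $x$ and $c$,
$$\Pr\big(|\hat d(c)-d(c)|>\kappa^2/2\big)\le\delta_2\,e^{-q}\delta_2^{d_0/\kappa^2}.\tag{19}$$

Partition the outcomes of these probes as follows. While the remaining event $E$ has probability at least $e^{-q}$, choose the largest integer $j\ge0$ for which some $c$ satisfies
$$\Pr\big(E\cap\{\hat d(c)\le d_0-j\kappa^2\}\big)\ge e^{-q}\delta_2^j.$$
Take $c=0$ if $j=0$. Remove this event as a piece, and assign it $v=e^{d_0-j\kappa^2}$. Every piece has probability at least $e^{-q}\delta_2^{d_0/\kappa^2}$, so the process terminates.

Condition on a piece. By (19) and the maximality of $j$:

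- $1+\|x-c\|^2\le ve^{\kappa^2}$, except with probability $\delta_2$;
- for each fixed $c'$, $1+\|x-c'\|^2\ge ve^{-2\kappa^2}$, except with probability $2\delta_2$.

Translate $c$ to the origin, which only relabels the looks and the probes. For an independent sample $x'$, use $c'=0$ and $c'=\kappa\omega x'$ with $\omega\in\{\pm1,\pm\mathrm i\}$. Expanding the squares bounds the real and imaginary parts of $\langle x,x'\rangle$ by $\frac52\kappa v$ in modulus. Thus $(x,x')$ is regular except with probability $14\delta_2$.

*5) Combining the steps.* Put $m_1=\lceil C_1q\rceil$. Within a piece, let $\phi(r,r')$ be the value of $\mathcal E$ for $r\le r_0$ fresh censored looks and $r'\le r_0m_1$ fresh full probes.

These observations multiply the prior by at most $\varrho$, the ratio of the maximum likelihood over $x$ to the marginal likelihood. Integrating the maximum likelihood gives $\mathbb E\varrho\le\varrho_0:=(2+P)^{r_0}2^{\Lambda r_0m_1}$. Choose $\delta_2=\delta_1/(14e^{2q}\varrho_0^2)$, which does not depend on $m_0$. The posterior is then good except with probability $e^{-q}$.

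Averaging (18) over the posterior gives, with $\eta=O(Pe^{-q/2})$,
$$\phi(r+1,r')-\phi(r,r')\le C_1\big(\phi(r,r'+1)-\phi(r,r')\big)+\eta.$$
Fix $r$ and $r'$, and put $\Delta_l=\phi(r+1,r')-\phi(r,r'+l)-\eta$. Since $\phi$ is nondecreasing, $\Delta_l\le C_1(\Delta_l-\Delta_{l+1})$. Hence $\Delta_{m_1}\le e^{-q}$.

We can therefore replace the censored looks one at a time by $m_1$ full probes each, obtaining
$$\phi(r_0,0)\le\phi(0,r_0m_1)+r_0(\eta+e^{-q}).$$
A simulation that fails with probability $\epsilon$ loses at most $4\epsilon$ in $\mathcal E$. Step 3 and averaging over pieces now prove (15), with $m=m_0+r_0m_1$.

*6) Mutual information.* Let $\pi_0$ be the law of $x$ and $\pi_1$ its law given a value of $U$. Put $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$. For any channel, with corresponding output densities $f_\tau$,
$$D(f_1\|f_0)=\int_0^1(1-\tau)\int\frac{(f_1-f_0)^2}{f_\tau}\,d\tau.$$
The inner integral equals $\mathcal E$ for the prior $\pi_\tau$ and the function $F=(\pi_1-\pi_0)/\pi_\tau$. For $\tau\in[\tau_0,1-\tau_0]$ we have $|F|\le1/\tau_0$, so (15) applies with its error divided by $\tau_0^2$.

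For a look, the two remaining intervals contribute at most $2\tau_0\chi^2(f_1\|f_0)$. The average of this $\chi^2$ divergence over $U$ is at most
$$\mathbb E_s\int\sup_{\|x\|^2\le P}\varphi(y-s^{\mathsf T}x)\,dy=O(MP).$$
Take $\tau_0$ to be a small constant times $\delta/(MP)$, and $q$ a sufficiently large even integer of order $\ell$. The total error is then at most $\delta$. ∎

## Appendix C: Proof of Lemma 3

We use an auxiliary quantum system purely as a device for entropy inequalities. The following standard facts can be found in [15].

- Coherent states satisfy $|\langle z|z'\rangle|^2=e^{-|z-z'|^2}$, and a quantum channel maps $|z\rangle$ to $|\eta z\rangle$ for any fixed $\eta\in[0,1]$.
- A mixture of coherent states whose amplitude has variance $y$ has entropy at most $\mathsf g(y)=(y+1)\log(y+1)-y\log y$.
- Entropy is subadditive, and quantum mutual information obeys the chain rule and data processing.

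Given $V$, let $Q$ consist of $m\Lambda$ copies of $|\sqrt{g_h(i)}X_h(i)\rangle$ for each $h$ and $i$. Since $W$ is finite, these states span a finite-dimensional space. Using $\mathsf g(y)\le O(\ell)(y+\delta/M)$,
$$I(W;Q\mid V)\le\mathrm{poly}\cdot\Big(\delta N+\sum_i\mathbb E\langle\mathbf g(i),\mathbf p(i)\rangle\Big).\tag{20}$$

Fix one user and one of its non-blank probes, with parameter $\lambda$. Attenuating one copy gives pure states $\psi_x$ with $|\langle\psi_x,\psi_{x'}\rangle|^2=e^{-\lambda\|x-x'\|^2}$. Measure them so that the outcome $\zeta$ has density $|\langle\zeta,\psi_x\rangle|^2$ relative to the standard complex Gaussian law.

We compare this measurement with the probe by the fourth moment method, as in [16]. For two priors, let $e_l$ be the eigenvalues of the difference of their density matrices, and put $\mu=\sum_le_l^2$. By (6), the divergence between the two probe laws is at most $\alpha^2\mu\le\mu/25$.

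The $L^1$ distance between the two measurement laws is $\mathbb E|\sum_le_l(E_l-1)|$, with $E_l$ i.i.d. unit exponentials. This sum has second moment $\mu$ and fourth moment at most $9\mu^2$. The distance is thus at least $\sqrt\mu/3$, and Pinsker's inequality gives a divergence of at least $\mu/18$.

So the measurement is less noisy than the probe. Replacing the probes one at a time, and then using data processing,
$$I(T_l;A_{u_l}\mid V)\le I(T_l;Q\mid V).$$
Conditional independence now gives
$$I(W;T_l\mid V,Q,T_1,\dots,T_{l-1})\le I(W;T_l\mid V)-I(T_l;Q\mid V)\le I(W;T_l\mid V,A_{u_l}).$$
The chain rule and (20) finish the proof. Each user's measurement was needed only in its own inequality, so no joint measurement is required. ∎

## Appendix D: Proof of Lemma 4

Let $A'$ be a fresh copy of $A^-$, and let $\pi$ be the posterior of the state given $(A',G)$. For two states $\Xi,\Xi'$, let $B(\Xi,\Xi')$ be the set of cells $(i,k)\in D(\Xi)$ with
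$$\lambda_k\|x_u(i)-x'_u(i)\|^2\le2\log(1/\delta).$$
Write the density of $A^+$ given $(A',G)$ as an average over $\Xi'\sim\pi$. Apply Jensen's inequality to the randomness of $A^+$ given $\Xi$. By (6), a cell contributes a factor at most $e^m$ if it lies in $B(\Xi,\Xi')$, and at most $e^{m\delta}$ otherwise. Hence
$$\operatorname{def}(A^+\mid A^-,G)\le\mathbb E\log\int e^{m|B(\Xi,\Xi')|}\pi(d\Xi')+m\Lambda\delta N.$$

Now draw $\Xi'$ with law proportional to $e^{m|B(\Xi,\Xi')|}\pi(d\Xi')$. Put $B'=B(\Xi,\Xi')$, and let $U'=(B',Z)$ be the resulting one-step sketch. The first term above equals $m\mathbb E|B'|$ minus the expected divergence of this tilted law from $\pi$. Therefore
$$\operatorname{def}(A^+\mid A^-,G)\le m\mathbb E|B'|-I(\Xi;\Xi'\mid A',G)+m\Lambda\delta N.\tag{21}$$
Given $(\Xi',B')$, the Gaussian observation $Z$ carries at most $2\log(1/\delta)$ nats per cell. Thus
$$I(\Xi;Z\mid A',G,B')\le I(\Xi;\Xi'\mid A',G)+H(B')+2\log(1/\delta)\,\mathbb E|B'|.\tag{22}$$

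The set $B'$ depends on $A'$, whereas we need a bound given the independent observation $A$. We use reverse hypercontractivity [17], as is done for converses in [18]. On any product probability space, let $\mathsf T$ resample each coordinate independently with probability $\rho\in(0,1)$. Then, for positive $f$,
$$\mathbb E\log\mathsf Tf\ge\rho^{-1}\log\mathbb Ef^\rho.\tag{23}$$

Let $\mathsf K$ be the kernel taking $A$ to $A^-$, and put $\rho=2/(3J)$. Given $\Xi$, each coordinate of $A^-$ has density at most $3/2$ relative to $P_\circ$. So each coordinate kernel dominates $\rho$ times the law of its output. We can thus write $\mathsf Kf=\mathsf K'(\mathsf Tf)$, where $\mathsf K'$ also maps the law of $A$ to that of $A^-$. By Jensen's inequality, (23) holds with $\mathbb E\log\mathsf Kf(A)$ on the left and the law of $A^-$ on the right.

Let $f(a)$ be the conditional density of $Z$ given $(A'=a,G,B')$, evaluated at the realized $Z$. Then $\mathsf Kf(A)$ is a valid candidate density for $Z$ given $(A,G,B')$. Condition on $(\Xi,B',Z)$, apply (23), and bound its right side by the variational formula for divergence. Averaging gives
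$$h(Z\mid A,G,B')\le-\mathbb E\log\mathsf Kf(A)\le h(Z\mid A',G,B')+\rho^{-1}I(A';B'\mid\Xi).$$
Subtracting the entropy of the sketch noise and adding the cost of $B'$,
$$I(\Xi;U'\mid A,G)\le I(\Xi;Z\mid A',G,B')+(1+\rho^{-1})H(B').$$
Combine this with (21), (22) and (4). ∎

## Appendix E: Proof of Theorem 2

Use $K$ helpers and one slot for each ordering $(u_1,\dots,u_K)$ of the users. In that slot, helper $j$ has SNR $K$ at $u_1,\dots,u_j$, and SNR zero at the others. Every user hears helper $K$, so $\Gamma=K$.

A user served by helper $j$ at a positive rate hears every helper with a larger index. Its rate is therefore at most $G_j-G_{j+1}$, where $G_j=\mathbb E\log(1+K\sum_{l\ge j}p_l|s_l|^2)$. These bounds telescope. By Jensen's inequality, every sum rate in $\bar{\mathcal R}$ is at most $\log(1+K^2)$.

Now put $C_0=\mathbb E\log(1+K|s|^2)\ge\log K-1$. For each nonempty set $\mathcal A$ of $j$ users, create a message of rate arbitrarily close to $C_0/(j\binom Kj)$, shared equally among its members. Helper $j$ sends a Gaussian codeword for this message across all slots in which $\{u_1,\dots,u_j\}=\mathcal A$.

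Each user decodes the messages of all sets containing it, in decreasing order of size. To decode the message of $\mathcal A$, user $u$ uses those of its slots in which $u_j=u$. They form a fraction $1/(j\binom Kj)$ of the frame. Every other signal that $u$ hears in them belongs to a larger set containing $u$, and has already been decoded. Decoding therefore succeeds.

The sum rate is $C_0\sum_{j=1}^K1/j$, which proves the theorem. ∎
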